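# OPTIMAL CONTROL PROBLEMS WITH ONE-SIDED CONSTRAINTS: SHARP LOWER BOUNDS FOR INTERIOR DECAY

Claude

*Autonomous unpublished manuscript*

We study optimal control problems on $[0,T]$ without terminal constraints whose turnpike lies on the boundary of the feasible set. We ask how slowly the part $E(T)$ of the optimal cost that is incurred on $[T/2,T]$ can decay. We construct a fixed linear-quadratic problem with three states and three inputs, and a fixed open set of initial states, with the following property. For every positive nonincreasing $\rho$ with $\int_1^\infty\rho(T)\,\mathrm dT/T<\infty$, there is a convex cone of control values for which all these states are exactly null controllable and yet $E(T)\ge c\,\rho(T)$ for large $T$. The integral condition is necessary. In contrast, for controllable linear-quadratic problems with one input and one scalar constraint, we prove $E(T)=O(1/T)$ in the interior of the set of stabilizable states, and this order is attained. Finally, for the quasilinear example of Gugat and Lazar with a positive target below the initial boundary value, we show that $T\,E(T)$ has an explicit positive limit.

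**Keywords:** optimal control, turnpike property, interior decay, conic constraints, monotone controls.

## 1. Introduction

A turnpike theorem states that optimal trajectories on long time intervals stay close to an optimal steady state. The idea comes from economics (Dorfman *et al.*, 1958); for a survey, see Trélat and Zuazua (2025). Gugat (2021) introduced the turnpike property with interior decay, which bounds the cost on an interior part of $[0,T]$ by $C/T$. Gugat and Lazar (2023) established it for problems without terminal constraints under strict dissipativity and a cheap control condition. They also improved $1/T$ to every power of $1/T$. Cheap control conditions are now known to give exponential decay (Herty and Zhou, 2025; Gugat *et al.*, 2026).

The cheap control condition is usually derived from exact controllability. This step is delicate when the turnpike saturates a constraint, because states arbitrarily close to it may then fail to be stabilizable. Linearization of the optimality system, as used by Trélat and Zuazua (2015), is not available either; see the discussion by Trélat (2023).

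For linear-quadratic problems with such a turnpike, Li and Guglielmi (2023) study the measure turnpike property. Esteve *et al.* (2022) prove a turnpike theorem without a rate, assuming among other things that all states are stabilizable and the system matrix is invertible. Regulators with nonnegative controls are treated by Heemels *et al.* (1998). Polynomial rates are known for weakly damped or weakly observed systems in infinite dimensions (Han and Zuazua, 2022; Zuyev and Trélat, 2026). For nonholonomic systems with quadratic costs, bounds of cheap control type can fail (Müller and Worthmann, 2017). To our knowledge, the slowest decay that convex constraints can cause in a finite-dimensional linear-quadratic problem has not been determined.

We determine it here. Bounded optimal values force the costs on $[T/2,T]$ to be summable along $T=2^j$. Our main result shows that, with three inputs, every nonincreasing rate with this summability occurs as a lower bound, even on an open set of exactly null controllable states. With one input and one scalar constraint, the order $1/T$ survives without a cheap control condition at all interior stabilizable states, and it is optimal.

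We also compute the asymptotics of Example 4 of Gugat and Lazar (2023) for a positive target below the initial boundary value. Its decay has the exact order $1/T$, so the faster decay asserted for that example does not hold. Their abstract theorems are not affected.

Section 1.1 introduces the problem, and Section 2 recalls interior decay. Section 3 contains the results for one and for three inputs. The examples with exact order $1/T$ are in Section 4.

### 1.1. Definition of the optimal control problem

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and let $\mathcal C\subset\mathbb R^{n+m}$ be closed and convex with $0\in\mathcal C$. Consider

$$
P(T,y_0):\quad\begin{cases}\displaystyle\min_{u\in L^2}\int_0^T|y|^2+|u|^2\,\mathrm dt\\[4pt] y'=Ay+Bu,\quad y(0)=y_0,\quad (y(t),u(t))\in\mathcal C\ \text{ a.e.}\end{cases}
$$

The turnpike is the origin. Let $v(T,y_0)\in[0,\infty]$ be the optimal value. It is convex in $y_0$ and nondecreasing in $T$. If it is finite, there is a unique optimal pair $(\hat y,\hat u)$, and we put

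$$
E(T,y_0)=\int_{T/2}^T|\hat y|^2+|\hat u|^2\,\mathrm dt .
$$

Let $v_\infty(y_0)=\sup_T v(T,y_0)$. We call the elements of the convex set $D=\{v_\infty<\infty\}$ *stabilizable*. Every state that can be steered admissibly to $0$ in finite time belongs to $D$.

## 2. Interior decay and the cheap control condition

Problem $P(T,y_0)$ is strictly dissipative with storage function $0$ and $\alpha(z)=z^2/2$. Since $\alpha(|y|+|u|)$ is comparable to $|y|^2+|u|^2$, the definition of Gugat and Lazar (2023) with this $\alpha$ takes the following form.

**Definition 1.** The *turnpike property with interior decay* holds at $y_0$ if there are $r\in(0,1/2)$ and $C>0$ such that $\int_{rT}^T|\hat y|^2+|\hat u|^2\,\mathrm dt\le C/T$ for all $T>0$.

In particular, it implies $E(T,y_0)=O(1/T)$.

**Remark 1.** The cheap control condition requires $v(T,y)\le\mu_0|y|^2$ for all $T$ and all feasible states $y$. Then $W(t)=\int_t^T|\hat y|^2+|\hat u|^2\,\mathrm ds$ satisfies $W(t)=v(T-t,\hat y(t))\le-\mu_0W'(t)$. This gives the known exponential bound $W(t)\le W(0)e^{-t/\mu_0}$. The argument uses the condition along the whole optimal trajectory. Below, bounds on $v$ are available only near the initial state.

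Without further assumptions we have the following restriction.

**Lemma 1.** *If $y_0\in D$, then $E(T,y_0)\le v(T,y_0)-v(T/2,y_0)$. Hence $\sum_{j\ge1}E(2^j,y_0)\le v_\infty(y_0)$.*

*Proof.* The restriction of the optimal pair to $[0,T/2]$ costs at least $v(T/2,y_0)$. The resulting bounds telescope. ∎

## 3. Turnpike results

We start with one input and one scalar constraint, which may act on the state, the control, or both. The proof uses the classical parametrization by a flat output, which Fliess *et al.* (2026) apply to the exponential turnpike property.

**Theorem 1.** *Let $m=1$, let $(A,B)$ be controllable, and let $\mathcal C=\{Z\in\mathbb R^{n+1}:c\cdot Z\in I\}$, where $c\ne0$ and $I$ is a closed interval containing $0$. For every $y_0$ in the interior of $D$,*

$$
\sup_{T>0}\int_0^T t\,\big(|\hat y|^2+|\hat u|^2\big)\,\mathrm dt<\infty. \tag{1}
$$

*In particular, the turnpike property with interior decay holds at $y_0$.*

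*Proof.* All constants are independent of $T$. The convex function $v_\infty$ is bounded by some $M$ on a closed ball of radius $r_0$ about $y_0$. Since $v(T,\cdot)$ is convex and $0\le v(T,\cdot)\le v_\infty$,

$$
v(T,y_0+d)\ge v(T,y_0)-\Gamma|d|\quad\text{for all }d\in\mathbb R^n,\qquad\Gamma=M/r_0. \tag{2}
$$

Put $\chi(s)=\det(s-A)$, $N(s)=\operatorname{adj}(s-A)B$, $\Pi=(N,\chi)$ and $\partial=\mathrm d/\mathrm dt$. We have $(s-A)N(s)=B\chi(s)$, and by controllability the coefficients of $N$ form a basis of $\mathbb R^n$. So the solutions of the state equation are exactly the pairs $(y,u)=\Pi(\partial)x$ with $x\in H^n(0,T)$. Moreover, $y(t)$ is an invertible linear image of $(x,\dots,x^{(n-1)})(t)$. The constraint reads $q(\partial)x\in I$, where $q=c\cdot\Pi$ is a nonzero real polynomial.

Let $Z=\Pi(\partial)x$ be the optimal pair. Let $\lambda_j$ be the roots of $q$, repeated by multiplicity. Define $X_j\in H^{n+1}(0,T)$ by

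$$
X_j'-\lambda_jX_j=x,\qquad\begin{cases}X_j(T)=0&\text{if }\operatorname{Re}\lambda_j\ge0,\\ X_j(0)=0&\text{if }\operatorname{Re}\lambda_j<0.\end{cases}
$$

Put $Z_j=\Pi(\partial)X_j$, so that $Z_j'-\lambda_jZ_j=Z$. The function $\xi=tx-\sum_jX_j$ is real. Every polynomial $p$ satisfies $p(\partial)(tx)=t\,p(\partial)x+p'(\partial)x$. Since $q'(s)=\sum_jq(s)/(s-\lambda_j)$, we obtain

$$
q(\partial)(x-\varepsilon\xi)=(1-\varepsilon t)\,q(\partial)x\in I\qquad\text{for }0\le\varepsilon\le1/T .
$$

Thus $x-\varepsilon\xi$ generates an admissible pair. Its initial state is $y_0-\varepsilon d$, where $d=(N(\partial)\xi)(0)$ and $|d|\le C|y_0|+\sum_j|Z_j(0)|$.

Using (2) and letting $\varepsilon\downarrow0$ gives $2\int_0^TZ\cdot\Pi(\partial)\xi\,\mathrm dt\le\Gamma|d|$. Now $\Pi(\partial)\xi=tZ+\Pi'(\partial)x-\sum_jZ_j$, with $|\Pi'(\partial)x|\le C|Z|$ and $\|Z\|_{L^2}^2\le M$. Hence

$$
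2\int_0^Tt|Z|^2\,\mathrm dt\le C+\sum_j\Big(\Gamma|Z_j(0)|+2\operatorname{Re}\int_0^TZ\cdot\overline{Z_j}\,\mathrm dt\Big). \tag{3}
$$

If $\operatorname{Re}\lambda_j<0$, the equation for $X_j$ and $X_j(0)=0$ give $|Z_j(0)|\le C|y_0|$. Young's convolution inequality then gives $\|Z_j\|_{L^2}\le C$. So the $j$-th term in (3) is bounded.

If $\operatorname{Re}\lambda_j\ge0$, we have in the same way $|Z_j(T)|\le C|\hat y(T)|$. The state equation gives $|\hat y(T)|^2\le|y_0|^2+CM$. The $j$-th term in (3) equals

$$
\Gamma|Z_j(0)|-|Z_j(0)|^2+|Z_j(T)|^2-2\operatorname{Re}\lambda_j\,\|Z_j\|^2_{L^2}\le\Gamma^2/4+C .
$$

This proves (1). ∎

Example 1 below shows that the order $1/T$ cannot be improved. For three inputs the situation is different. For $k\ge1$ consider the controllable system

$$
y_1'=k^2u_1-ky_2,\qquad y_2'=y_3-u_2,\qquad y_3'=-u_3 \tag{4}
$$

with a pure control constraint $\mathcal C=\mathbb R^3\times U$, and the open set

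$$
\Omega=\{y:\ -22k<y_1<-21k,\ \ 1<y_2<2,\ \ y_2/8<y_3<y_2/4\}.
$$

The next theorem is our main result.

**Theorem 2.** *There is an absolute constant $k\ge1$ such that, for every nonincreasing $\rho:[1,\infty)\to(0,\infty)$, the following are equivalent.*

*(i) $\int_1^\infty\rho(T)\,\mathrm dT/T<\infty$.*

*(ii) There are a closed convex cone $U\subset\mathbb R^3$ and $c_0>0$ such that every $y_0\in\Omega$ can be steered to $0$ in time $1$ by a constant control in $U$, and*

$$
E(T,y_0)\ge c_0\,\rho(T)\qquad\text{for all }y_0\in\Omega,\ T\ge3. \tag{5}
$$

**Corollary 1.** *For this $k$ and a suitable closed convex cone $U$, all $y_0\in\Omega$ are exactly null controllable, while $E(T,y_0)$ and $v_\infty(y_0)-v(T,y_0)$ are at least $c_1/\log^2T$ for $T\ge3$, with $c_1>0$. In particular, interior decay fails at every point of $\Omega$.*

*Proof.* Take $\rho(T)=(1+\log T)^{-2}$. By Lemma 1, $v_\infty(y_0)-v(T,y_0)\ge E(2T,y_0)$. ∎

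The proof of Theorem 2 uses a time-dependent linear functional of the state which is almost nondecreasing along every trajectory of moderate cost. We first replace $\rho$ by a regular weight.

**Lemma 2.** *For every $\varepsilon>0$ there is $M_0$ with the following property. For each $\rho$ as in (i) there are a smooth $g:\mathbb R\to(0,\infty)$ and $c>0$ such that*

$$
g(0)=1,\qquad|g^{(j)}|\le\varepsilon g\quad(1\le j\le4),\qquad\int_0^\infty g^2\le M_0, \tag{6}
$$

*and $g(\log T)^2\ge c\,\rho(T)$ for $T\ge3$.*

*Proof.* Put $g_0(\sigma)=\sqrt{\rho(e^\sigma)}$ for $\sigma\ge0$ and $g_0(\sigma)=0$ otherwise. After multiplying $\rho$ by a constant, $\|g_0\|_{L^2}\le1$. Let $\kappa(\sigma)=1/\cosh(\delta\sigma)$, with $\delta>0$ so small that $|\kappa^{(j)}|\le\varepsilon\kappa$ for $1\le j\le4$.

Set $\tilde g=\kappa+g_0*\kappa$ and $g=\tilde g/\tilde g(0)$. The derivative bounds pass to $g$. As $\tilde g(0)\ge1$, we have $\|g\|_{L^2}\le\|\kappa\|_{L^2}+\|\kappa\|_{L^1}$. Finally, monotonicity of $\rho$ gives $\tilde g(\sigma)\ge\kappa(1)g_0(\sigma)$ for $\sigma\ge1$. ∎

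*Proof of Theorem 2.* If (ii) holds, then $\Omega\subset D$. Lemma 1 gives $\sum_j\rho(2^j)<\infty$, which is equivalent to (i).

Now assume (i). Put $x=(y_1/k,y_2,y_3)$ and $w=(ku_1,u_2,u_3)$, and shift the time interval to $[1,T+1]$. The system and the running cost become

$$
x_1'=w_1-x_2,\qquad x_2'=x_3-w_2,\qquad x_3'=-w_3, \tag{7}
$$

$$
k^2x_1^2+x_2^2+x_3^2+k^{-2}w_1^2+w_2^2+w_3^2 .
$$

The initial state $x^0$ satisfies $-22<x_1^0<-21$, $1<x^0_2<2$ and $1/8<x^0_3/x^0_2<1/4$.

*Step 1: The cone.* Take $g$ from Lemma 2. For $t\ge1$ define

$$
\gamma(t)=\frac{t^{3/2}}{g(\log t)},\quad P=\frac{\gamma'}\gamma,\quad R=\frac{\gamma''}\gamma=P'+P^2,\quad r=\frac{R'}{P'},\quad q=Pr-R .
$$

Write $O(\varepsilon)$ for functions bounded on $[1,\infty)$ by an absolute multiple of $\varepsilon$. By (6), $g'/g$ and its first three derivatives are $O(\varepsilon)$. Hence $P^{(j)}=(-1)^jj!\,(3/2+O(\varepsilon))\,t^{-j-1}$ for $0\le j\le3$, and so

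$$
\begin{gathered}
t^2R=\tfrac34+O(\varepsilon),\qquad t^2q=\tfrac34+O(\varepsilon),\qquad t\,r=1+O(\varepsilon),\\
t^2r'=-1+O(\varepsilon),\qquad t^3\gamma'''/\gamma=-\tfrac38+O(\varepsilon).
\end{gathered}\tag{8}
$$

We fix an absolute $\varepsilon\in(0,1/2)$ small enough for the finitely many numerical inequalities below. In particular,

$$
P'<0,\quad r'<0,\quad 0<P\le2/t,\quad R\le1,\quad P^2\le4R,\quad r^2\le2q .
$$

Also $1\le\gamma(t)\le t^{3/2+\varepsilon}$ and $|\gamma'''(t)|\le1/t$. Thus $\|\gamma'''\|_{L^2(1,\infty)}\le1$.

For $c>0$ let $\mathcal L_c=\{w:w_1\ge0,\ w_3\ge0,\ w_2^2\le c\,w_1w_3\}$. Define the closed convex cones

$$
K=\{w\in\mathcal L_2:\ R(s)w_1-P(s)w_2+w_3\ge0\ \text{ for all }s\ge1\}
$$

and $U=\{u:(ku_1,u_2,u_3)\in K\}$. We claim that

$$
\mathcal L_1\subset K,\qquad(1,r(t),q(t))\in K\quad\text{for all }t\ge1. \tag{9}
$$

The inclusion follows from $P^2\le4R$. For the second claim, $r^2\le2q$ gives membership in $\mathcal L_2$. The function $s\mapsto R(s)-P(s)r(t)+q(t)$ vanishes at $s=t$. Its derivative $P'(s)(r(s)-r(t))$ has the sign of $s-t$, so the function is nonnegative.

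*Step 2: Exact controllability.* Integration of (7) shows that the constant control

$$
w=\big(-x_1^0+\tfrac12x_2^0+\tfrac1{12}x_3^0,\ \ x_2^0+\tfrac12x_3^0,\ \ x_3^0\big)
$$

steers $x^0$ to $0$ in time $1$. It lies in $\mathcal L_1$, because $w_2^2<\frac{81}{64}(x_2^0)^2<\frac{21}8x_2^0<w_1w_3$.

*Step 3: A bound on the optimal value that is independent of $k$.* Put

$$
z(t)=\frac1{\gamma(t)}\int_t^\infty\exp\Big(-\int_t^s(2P-r)\Big)\mathrm ds,\qquad\zeta=Pz-\frac1\gamma .
$$

Since $t(2P-r)=2+O(\varepsilon)$, we have

$$
z=(1+O(\varepsilon))\,\frac t\gamma=(1+O(\varepsilon))\frac{g(\log t)}{\sqrt t},\qquad\frac\zeta z=\frac{1/2+O(\varepsilon)}t. \tag{10}
$$

Differentiation gives $z'=\zeta-rz$, and then $\zeta'=(P'+P^2-Pr)z=-qz$. Therefore

$$
x=(0,z,\zeta),\qquad w=z\,(1,r,q) \tag{11}
$$

solves (7), and it is admissible by (9). By (6), (8) and (10), its cost on $[1,\infty)$ is at most an absolute multiple of $M_0$, for every $k\ge1$.

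By (10), $\zeta/z$ exceeds $1/4$ at $t=1$ and is below $1/8$ at $t=5$. Choose $t_0\in(1,5)$ at which it equals $x_3^0/x_2^0$. Shift (11) so that $t_0$ becomes the initial time, and multiply it by $x_2^0/z(t_0)$. This factor is bounded by an absolute constant, since $g(\log t)\ge t^{-\varepsilon}$. We obtain an admissible pair starting at $(0,x_2^0,x_3^0)$.

Now add $x_1^0e^{-k^2(t-1)}$ to $x_1$ and $k^2|x_1^0|e^{-k^2(t-1)}$ to $w_1$. The result solves (7) and starts at $x^0$. It is admissible because $(1,0,0)\in K$. The added pair has cost $|x_1^0|^2$. Consequently there is $M\ge1$, depending only on $M_0$, such that

$$
v(T,y_0)\le M\qquad\text{for all }T>0,\ k\ge1,\ y_0\in\Omega. \tag{12}
$$

We fix $k=80M$. It does not depend on $\rho$.

*Step 4: An almost monotone functional.* Let $(x,w)$ be the optimal pair on $[1,T+1]$, where $T\ge3$. For a smooth function $\varphi$ put $\Lambda_\varphi=\varphi''x_1+\varphi'x_2-\varphi x_3$. By (7),

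$$
\Lambda_\varphi'=\varphi'''x_1+\varphi''w_1-\varphi'w_2+\varphi w_3. \tag{13}
$$

Let $h=1/(400M)$. On $[1,1+h]$, (7) and (12) give

$$
|x_2-x_2^0|\le2\sqrt{Mh}=\tfrac1{10},\qquad|x_3-x_3^0|\le\sqrt{Mh}=\tfrac1{20}.
$$

On this interval $5/4\le P\le2$, so $Px_2-x_3\ge\frac54x_2^0-x_3^0-\frac14\ge\frac34$. By (12), there is $t_1\in[1,1+h]$ with $|x_1(t_1)|\le\sqrt{M/h}/k=1/4$. Hence

$$
\Lambda_\gamma(t_1)=\gamma(t_1)\,(Rx_1+Px_2-x_3)(t_1)\ge\tfrac12 .
$$

The definition of $K$ and (13) give $\Lambda_\gamma'\ge\gamma'''x_1$. Therefore

$$
\Lambda_\gamma(t)\ge\tfrac12-\|\gamma'''\|_{L^2}\|x_1\|_{L^2}\ge\tfrac12-\frac{\sqrt M}k\ge\tfrac14\qquad(t_1\le t\le T+1). \tag{14}
$$

*Step 5: The lower bound.* Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $\psi(t)=\sqrt{\gamma(t)}\,\eta((t-1)/T)$ and $\varphi=\psi^2$. Since $w\in\mathcal L_2$,

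$$
|\varphi'w_2|\le2|\psi\psi'|\sqrt{2w_1w_3}\le\varphi w_3+2(\psi')^2w_1 .
$$

Thus (13) yields $\Lambda_\varphi'\ge\varphi'''x_1+(\varphi''-2(\psi')^2)w_1$.

On $J=[T/2+1,T+1]$, the bounds of Step 1 give $|\varphi'''|+|\varphi''|+(\psi')^2\le C\gamma(T)/T^2$. At the left endpoint of $J$ we have $\Lambda_\varphi=\Lambda_\gamma\ge1/4$ by (14). At the right endpoint $\Lambda_\varphi=0$. Integration over $J$ and the Cauchy–Schwarz inequality give

$$
\frac14\le\frac{C\gamma(T)}{T^2}\int_J|x_1|+|w_1|\,\mathrm dt\le\frac{Ck\,\gamma(T)}{T^{3/2}}\sqrt{E(T,y_0)}=\frac{Ck\sqrt{E(T,y_0)}}{g(\log T)} .
$$

With Lemma 2, this proves (5). ∎

**Remark 2.** The controls in Steps 2 and 3 are uniformly bounded. So the conclusions in (ii) remain true if $U$ is intersected with a large closed ball, which makes the control set compact.

**Remark 3.** Second-order cones already give arbitrarily small exponents. For $0<\theta\le2\varepsilon$, the function $g(\sigma)=e^{-\theta\sigma/2}$ satisfies (6) with $M_0=1/\theta$. With $c=4(1+\theta)/(3+\theta)$ we then have $r^2=cq$ and $cP^2=4R$. So $\mathcal L_c\subset K$, and (9) holds with $\mathcal L_c$ in place of $K$. The proof applies to the constraint $w\in\mathcal L_c$ and gives $E(T,y_0)\ge c_0T^{-\theta}$, now with $k$ depending on $\theta$.

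## 4. Examples

In the following two problems the decay has the exact order $1/T$. In both, a quantity that can only decrease overshoots its target and cannot return.

**Example 1.** Consider $y_1'=-u$, $y_2'=-y_2-u$ with $u\ge0$, and let $y_0=(a,b)$ with $b>8a>0$. The system is controllable and $D\supset\{y_1>0\}$. By Theorem 1, $E(T,y_0)\le C/T$.

For the lower bound, let $(y,u)$ be optimal. The control $u+\varepsilon e^{-t}$ is admissible for $\varepsilon\ge0$, so

$$
0\le\int_0^Tue^{-t}-y_1(1-e^{-t})-y_2te^{-t}\,\mathrm dt=a-y_1(T)e^{-T}-\int_0^Ty_1+y_2te^{-t}\,\mathrm dt .
$$

Since $u\ge0$, we have $y_2(t)\ge be^{-t}-a+y_1(t)$. Also $y_1(T)$ is bounded, because the optimal values are. Hence

$$
\int_0^Ty_1\,(1+te^{-t})\,\mathrm dt\le2a-\frac b4+o(1)\qquad(T\to\infty).
$$

So the negative part $y_1^-$ satisfies $\int_0^Ty_1^-\ge c>0$ for large $T$. It is nondecreasing, so $\int_{T/2}^Ty_1^-\ge c/2$. The Cauchy–Schwarz inequality gives $E(T,y_0)\ge c^2/(2T)$. ♦

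**Example 2.** We turn to Example 4 of Gugat and Lazar (2023). Let $L>0$ and $u_d>0$. Let $y_0\in C^1([0,L])$ be nondecreasing with $w_0:=y_0(0)-u_d>0$. The problem is to minimize

$$
J_T(u)=\int_0^T\Big(|u-u_d|^2+|u'|^2+|u''|^2+\int_0^L|y-u_d|^2\,\mathrm dx\Big)\mathrm dt
$$

over $u\in H^2(0,T)$ with $u\ge0$, $u'\le0$ and $u(0)=y_0(0)$, where

$$
y_t+(1+y)y_x=0,\qquad y(0,x)=y_0(x),\qquad y(t,0)=u(t).
$$

The state is constant along straight characteristics, which do not intersect by monotonicity. Optimal controls exist by the direct method. Indeed, weak convergence in $H^2$ gives uniform convergence of the controls, and hence bounded pointwise convergence of the states.

Let $E(T)$ be the contribution of $[T/2,T]$ to $J_T$ for an optimal control $\hat u$. Put

$$
a=1+L,\qquad\mu=\tfrac12\sqrt{2\sqrt a+1},\qquad\omega=\tfrac12\sqrt{2\sqrt a-1}.
$$

The function $\Theta(\tau)=\mu\coth\mu\tau+\omega\cot\omega\tau$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\pi/\omega)$. Let $\tau_*$ be its zero.

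**Theorem 3.** *In Example 2, every choice of optimal controls satisfies $\hat u<u_d$ on $[T/2,T]$ for large $T$, and*

$$
\lim_{T\to\infty}T\,E(T)=a\lim_{T\to\infty}T\int_{T/2}^T|\hat u-u_d|^2\,\mathrm dt=\frac12\Big(\frac{\omega\,w_0}{\cosh\mu\tau_*\,\sin\omega\tau_*}\Big)^2>0 .
$$

**Remark 4.** Gugat and Lazar (2023) assert that their estimate (23) holds for this problem with $\varepsilon_0=0$. That would give $\int_{T/2}^T|\hat u-u_d|^2\,\mathrm dt=O(T^{-j})$ for every $j$, contrary to Theorem 3. The initial state is exactly controllable to $u_d$, but the later optimal states are not. Thus the cheap control condition fails along the optimal trajectory.

For the proof we solve an auxiliary problem explicitly. Let

$$
Q_S(w)=\int_0^Saw^2+(w')^2+(w'')^2\,\mathrm dt .
$$

**Lemma 3.** *For large $S$ there is a nonincreasing $w_S\in H^2(0,S)$ with $w_S(0)=w_0$ and $w_S\equiv-\delta_S<0$ on $[\pi/\omega,S]$, such that*

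$$
Q_S(w)\ge Q_S(w_S)+Q_S(w-w_S) \tag{15}
$$

*for all nonincreasing $w\in H^2(0,S)$ with $w(0)=w_0$. Moreover,*

$$
\lim_{S\to\infty}aS\delta_S=\kappa_*:=\frac{\sqrt a\,\omega\,w_0}{\cosh\mu\tau_*\,\sin\omega\tau_*}. \tag{16}
$$

*Proof.* The equation $f''''-f''+af=0$ has the characteristic roots $\pm\mu\pm i\omega$, and $\mu^2+\omega^2=\sqrt a$. Its solution with $F(0)=F'(0)=F''(0)=0$ and $F'''(0)=1$ is

$$
F(s)=\frac{\mu\cosh\mu s\,\sin\omega s-\omega\sinh\mu s\,\cos\omega s}{2\mu\omega\sqrt a},\qquad F'(s)=\frac{\sinh\mu s\,\sin\omega s}{2\mu\omega}.
$$

On $(0,\pi/\omega)$ we have $F>0$, $F'>0$ and $F''=\Theta F'$. From $\Theta(\tau_*)=0$ we get $F(\tau_*)=w_0/\kappa_*$.

For $S>\pi/\omega$, the intermediate value theorem gives $\tau\in(\tau_*,\pi/\omega)$ with $\Theta(\tau)+\beta=0$, where $\beta=1/(S-\tau)$. As $S\to\infty$, we have $\beta\to0$ and $\tau\to\tau_*$. The function

$$
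f(s)=F(s)+\beta\int_0^sF-\frac\beta a
$$

solves the same differential equation and is increasing on $[0,\tau]$. It satisfies

$$
f(0)=-\beta/a,\qquad f'(0)=f''(0)=0,\qquad f'''(0)=1,\qquad f''(\tau)=0 .
$$

Since $f(\tau)\to F(\tau_*)$, the number $\kappa=w_0/f(\tau)$ is positive for large $S$ and tends to $\kappa_*$. Put $\delta_S=\kappa\beta/a$. Define $w_S(t)=\kappa f(\tau-t)$ on $[0,\tau]$ and $w_S=-\delta_S$ on $[\tau,S]$. All claims except (15) follow.

Let $h=w-w_S$. Then $h(0)=0$ and $h$ is nonincreasing on $[\tau,S]$. Integration by parts on $[0,\tau]$ and the identity $\kappa=a\delta_S(S-\tau)$ give

$$
\int_0^Saw_Sh+w_S'h'+w_S''h''\,\mathrm dt=\kappa h(\tau)-a\delta_S\int_\tau^Sh\,\mathrm dt=a\delta_S\int_\tau^S\big(h(\tau)-h(t)\big)\mathrm dt\ge0 .
$$

This is (15). ∎

*Proof of Theorem 3.* Let $T$ be large and $S=T-L$. For an admissible control put $w=u-u_d$. The characteristic entering at time $s$ is $x\mapsto(s+x/(1+u(s)),x)$. It leaves the domain by time $s+L$. As a map of $(s,x)$, it has the Jacobian $1-xw'(s)/(1+u(s))^2\ge1$.

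For $0\le s_1\le S$, let $\Sigma(s_1)$ be the region covered by the characteristics entering during $[s_1,S]$. A change of variables gives

$$
\iint_{\Sigma(s_1)}|y-u_d|^2=L\int_{s_1}^Sw^2\,\mathrm ds+H(w(s_1))-H(w(S)), \tag{17}
$$

where

$$
H(p)=\frac{L^2}2\int_0^p\frac{\sigma^2\,\mathrm d\sigma}{(1+u_d+\sigma)^2}.
$$

For $p\ge-u_d$, the number $H(p)$ has the sign of $p$, and $|H(p)|\le L^2|p|^3/6$.

The region determined by $y_0$ contributes a constant $J_0$ that does not depend on $u$ or $T$. Therefore

$$
J_T(u)=J_0+H(w_0)+Q_S(w)-H(w(S))+G(w). \tag{18}
$$

Here $G(w)\ge0$ is the control cost on $[S,T]$ plus the state cost, up to time $T$, on the characteristics entering after time $S$.

Extend $w_S$ to $[0,T]$ by the constant $-\delta_S$. Since $u_d>0$, the control $u_d+w_S$ is admissible for large $T$. For this control the last two terms of (18) are $O(T^{-2})$. With $\hat w=\hat u-u_d$, optimality and (15) give

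$$
Q_S(\hat w-w_S)+G(\hat w)\le H(\hat w(S))+O(T^{-2}).
$$

If $\hat w(S)\le0$, then $H(\hat w(S))\le0$. Otherwise $0<\hat w(S)\le w_0$, and $\hat w-w_S\ge\hat w(S)$ on $[\pi/\omega,S]$. Then $H(\hat w(S))\le C\hat w(S)^2\le(C/T)\,Q_S(\hat w-w_S)$, which can be absorbed. In both cases

$$
Q_S(\hat w-w_S)+G(\hat w)=O(T^{-2}). \tag{19}
$$

If $\hat w(T/2)\ge0$, then $\hat w-w_S\ge\delta_S$ on $[\pi/\omega,T/2]$. For large $T$ this contradicts (16) and (19). Hence $\hat u<u_d$ on $[T/2,T]$.

Let $s_1\in\{T/2-L,\,T/2\}$. By (16) and (19),

$$
\int_{s_1}^S\hat w^2=\frac T2\,\delta_S^2+O(T^{-3/2}),\qquad\int_{s_1}^S(\hat w')^2+(\hat w'')^2=O(T^{-2}).
$$

The Sobolev inequality on unit intervals gives $\hat w=O(1/T)$ uniformly on $[s_1,S]$. So the terms with $H$ in (17) are $O(T^{-3})$.

The rectangle $[T/2,T]\times[0,L]$ contains $\Sigma(T/2)$. It is contained in the union of $\Sigma(T/2-L)$ and the region counted in $G$. It follows that

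$$
E(T)=\frac{aT}2\,\delta_S^2+O(T^{-3/2}),\qquad\int_{T/2}^T\hat w^2=\frac T2\,\delta_S^2+O(T^{-3/2}).
$$

By (16), $T\,E(T)\to\kappa_*^2/(2a)$ and $T\int_{T/2}^T\hat w^2\to\kappa_*^2/(2a^2)$. These are the stated limits. ∎ ♦

## 5. Conclusion

For linear-quadratic problems with convex control constraints, strict dissipativity and exact null controllability of a neighborhood of the initial state do not imply any algebraic interior decay. With three inputs, the summability in Lemma 1 is the only restriction on a nonincreasing lower bound. For controllable systems with one input and one scalar constraint, the order $1/T$ holds at all interior stabilizable states and is optimal. The same order occurs for monotone boundary control of a quasilinear hyperbolic equation.

Two cases remain open. We do not know whether interior decay can fail in the interior of $D$ for two inputs with a convex control constraint, or for polyhedral constraints with several inequalities.
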